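# Complexity-Free Generalization Neutrality Bounds for Arbitrary Viewpoint Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neutralized empirical risk minimization (NERM) learns a target hypothesis that is nearly uncorrelated with a viewpoint hypothesis. Its neutrality bound, due to Fukuchi and Sakuma, contains the Rademacher complexity of the target class and is vacuous when that class can overfit. We remove this term. For the convex relaxed neutrality risk, a variant of NERM satisfies their bound with the term deleted. For deterministic binary decisions, we give a post-processing method that applies to every target class, every distribution and every class of bounded viewpoints. It reproduces the training correlations on unseen samples, with an error governed by the cubic mean of the first $n$ Rademacher complexities of the viewpoint class alone. The resulting learning rate is optimal within a factor $O((\ln n)^{1/3})$ for every viewpoint class, provided the input has a feature that the viewpoints ignore. It is optimal up to constants for VC classes and kernel classes.

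**Keywords:** neutrality, fairness, classification, empirical risk minimization, Rademacher complexity, derandomization

## 1 Introduction

In the NERM framework of Fukuchi & Sakuma [8], a learner receives $n$ labeled samples and a *viewpoint hypothesis* $g$. It seeks a *target hypothesis* $f\in\mathcal F$ that predicts the label and has little correlation with $g$. Their main theorem bounds the neutrality risk on unseen samples, with an error proportional to the Rademacher complexity $\mathcal R_n(g\mathcal F)$. Two situations call for more.

**Application 1 (Large models)** A recommender is trained with a model rich enough to memorize its data. Then $\mathcal R_n(g\mathcal F)$ is of constant order. Poor accuracy may be a risk that the provider accepts, but the promise of neutrality should hold regardless.

**Application 2 (Audited decisions)** A lender must always give the same decision to the same application. An auditor may test the decisions against any member of a class $\mathcal G$, such as all smooth functions of age and residence. These viewpoints are real-valued, overlapping and infinite in number.

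**Our Contribution.** We prove three results.

First, we turn any trained classifier into a deterministic one whose population correlations with all $g\in\mathcal G$ match the original training correlations. The error is of order
$$\mathcal N_n(\mathcal G)+\sqrt{\frac{\ln(e/\delta)}n},\qquad \mathcal N_n(\mathcal G)=\Big(\frac1n\sum_{m=1}^n\bar{\mathcal R}_m(\mathcal G)^3\Big)^{1/3},\tag{1}$$
where $\bar{\mathcal R}_m$ is the worst-case Rademacher complexity on $m$ points. The class $\mathcal F$ does not appear. Only about a $2\mathcal R_n(\mathcal F)$ fraction of the decisions changes, so the usual risk bound keeps its order (Section 5.1).

Second, for the relaxed neutrality risk we obtain the bound of [8] without its Rademacher term, together with a risk guarantee (Sections 5.2 and 5.3).

Third, we prove a nearly matching lower bound for each individual viewpoint class (Sections 5.4 and 6).

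The methods use at most $4n$ additional unlabeled inputs, which can be obtained by splitting the sample. They evaluate the viewpoints at prediction time, and their output lies outside $\mathcal F$. For classifiers, we show that leaving $\mathcal F$ is unavoidable.

## 2 Related Works

Agarwal et al. [2] and Donini et al. [7] bound unfairness on unseen samples by uniform convergence, as in [8]. Their bounds grow with the complexity of the target class.

Woodworth et al. [20] obtained a bound free of this complexity, and theirs is the closest earlier result. They correct a trained classifier on a second sample and reach violation $O(n^{-1/2})$ for equalized odds with one binary attribute. The corrected classifier is randomized. Cotter et al. [5] extended the two-sample idea to finitely many general constraints. Their output is a mixture over $\mathcal F$, and their complexity-free guarantee requires a feasibility margin larger than the generalization error on the training sample. Post-processing methods such as that of Xian & Zhao [21] treat finitely many groups and rely on randomization or on continuity of the scores. We need neither a margin nor continuity, and we allow infinitely many viewpoints.

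Cotter, Narasimhan & Gupta [6] showed that atoms of the input distribution limit how well a stochastic classifier can be made deterministic. Noarov & Roth [14] overcame this obstacle for multicalibration, and Okoroafor [15] treated VC classes of groups. We borrow two ideas from [14]: allowing less randomization at frequent inputs, and using one random seed per cell of a sample-based partition. Their real-valued predictions can stay near the conditional label mean at an atom, which a binary decision cannot do. Our substitute is the duality argument of Lemma 3. Lu, Noarov & Roth [12] proved that determinism has a polynomial sample cost for a different criterion, calibrated multiaccuracy.

Adding the query point to an optimization problem is the principle of full conformal prediction [19, 9]. Averaging over sample prefixes, analyzed by a forward and a reverse martingale, is due to Aden-Ali et al. [1]. Lemma 2(i) is their argument, and Lemma 2(ii) makes it uniform over a function class.

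## 3 Empirical Risk Minimization

Let $D_n=\{(x_i,y_i)\}_{i=1}^n$ be i.i.d. from a probability measure $\rho$ on $X\times\{-1,1\}$. Write $P$ for the input marginal, $P_n$ for the empirical measure of the $x_i$, and $Q[\varphi]=\int\varphi\,dQ$. The generalization and empirical risks are $R(f)$ and $R_n(f)$, and $\Omega\ge0$ is a regularizer. A *classifier* is a function $X\to\{-1,1\}$ and is evaluated by the 0–1 loss. A real-valued hypothesis is evaluated by a loss $\phi(yf(x))\ge0$.

The space $X$ is standard Borel, for example $\mathbb R^D$. We order it by identifying it with a Borel subset of $\mathbb R$. We adopt the usual measurability conventions: suprema over classes can be taken over countable subclasses, and the minimizers over $\mathcal F$ used below exist and are selected measurably.

With independent uniform signs $\sigma_i$, define
$$\mathcal R_n(\mathcal F)=\mathrm E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i),\qquad \bar{\mathcal R}_m(\mathcal G)=\sup_{x_1,\dots,x_m}\mathrm E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i=1}^m\sigma_ig(x_i)\Big|.$$
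Both are nonnegative. Both are nonincreasing in the sample size, because an average is the mean of its leave-one-out averages. In particular, $\bar{\mathcal R}_n(\mathcal G)\le\mathcal N_n(\mathcal G)$.

For a class of classifiers, the standard bound [3] states that with probability at least $1-e^{-\tau}$,
$$R(f)\le R_n(f)+\mathcal R_n(\mathcal F)+\sqrt{\tau/(2n)}\quad\text{for all }f\in\mathcal F.\tag{2}$$
We use textbook concentration and testing inequalities [4, 18] by name.

## 4 Generalization Neutrality Risk and Empirical Neutrality Risk

### 4.1 Relaxed neutrality risk and NERM

Let $\psi$ be convex, with values in $[0,c]$, on an interval containing all values $\pm g(x)f(x)$. The relaxed neutrality risk of [8] is
$$C_\psi(f,g)=\max\{P[\psi(gf)],\,P[\psi(-gf)]\},$$
and $C_{n,\psi}$ is defined with $P_n$ in place of $P$. NERM solves
$$\min_{f\in\mathcal F}\ R_n(f)+\Omega(f)+\eta\,C_{n,\psi}(f,g),\qquad\eta>0.\tag{3}$$
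*Condition (A)* requires that the zero function belongs to $\mathcal F$ and has $\Omega=0$.

**Theorem 1** (Fukuchi & Sakuma [8, Theorems 2 and 3]). *Suppose that $\psi$ is $L_\psi$-Lipschitz. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$C_\psi(f,g)\le C_{n,\psi}(f,g)+2L_\psi\mathcal R_n(g\mathcal F)+c\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{4}$$
*Under (A), the solution $\hat f$ of (3) then satisfies*
$$C_\psi(\hat f,g)\le\psi(0)+\frac{\phi(0)}\eta+2L_\psi\mathcal R_n(g\mathcal F)+c\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{5}$$

### 4.2 Neutrality risk of decisions

A small relaxed risk does not imply neutral decisions: shrinking $f$ drives $C_\psi$ to $\psi(0)$ and leaves the sign of $f$ unchanged (see also [11]). We therefore also measure decisions directly.

**Definition 1** (neutrality risk of a classifier). For a classifier $h$ and a class $\mathcal G$ of functions $X\to[-1,1]$, let
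$$C(h,g)=|P[gh]|,\qquad C(h,\mathcal G)=\sup_{g\in\mathcal G}C(h,g).$$
The empirical versions $C_n$ use $P_n$. A randomized classifier is represented by its mean $h:X\to[-1,1]$.

For binary $g$, this is the $+1/{-1}$ neutrality risk of [8]. For the hinge function $\psi(u)=\max(0,1-u)$ we have $C_\psi(h,g)=1+C(h,g)$, so (4) applies to $C$.

### 4.3 Query averaging

A *rule* $A$ assigns to each finite multiset $T$ of inputs a real function $A_T$ on the points of $T$. It may depend on $D_n$, but not on an ordering of $T$. Write $Q_T$ for the empirical measure of $T$, and $T+x$ for $T$ with a copy of $x$ added.

**Definition 2** (query average). Let $u_1,\dots,u_{2n}$ be fresh i.i.d. inputs and $T_t=\{u_1,\dots,u_t\}$. The query average of $A$ is
$$\bar A(x)=\frac1n\sum_{t=n+1}^{2n}A_{T_{t-1}+x}(x).$$

Let $f_T$ solve (3) with the neutrality term computed on $T$ instead of $D_n$. We call the query average $\bar f$ of this rule *query-averaged NERM*. If (3) is a convex problem, so is each of these problems.

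### 4.4 Neutralizing a trained classifier

Let $\hat f\in\mathcal F$ be a classifier chosen from $D_n$ in any manner. For $\delta\in(0,1)$, set
$$\tau=\lceil\ln(20/\delta)\rceil,\qquad\xi=\sqrt{\tau/n},\qquad\beta=\bar{\mathcal R}_n(\mathcal G)+\xi,\qquad\varepsilon=\mathcal N_n(\mathcal G)+\xi.$$
The mismatch between the correlations of $h$ under $Q$ and the training correlations of $\hat f$ is
$$d_Q(h)=\sup_{g\in\mathcal G}\big|Q[gh]-P_n[g\hat f]\big|.$$

**Algorithm 1.** Draw independent unlabeled samples $S$ and $S'$ of size $n$, and $u_1,\dots,u_{2n}$.

1. *Weights and cells.* Let $w(x)=Q_S(\{x\})$, $\omega(x)=\min\{1,\sqrt{\tau w(x)}\}$ and $H=\{x:\omega(x)=1\}$. The *cells* are the distinct points of $S$ and the open intervals into which they cut the line.
2. *Reversal probabilities.* For a multiset $T$, let $r_T$ minimize $Q_T[r]$ over $[0,1]$-valued functions $r$ on $T$, subject to
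$$r=0\text{ on }H,\qquad Q_T[\omega r]\le4\xi,\qquad d_{Q_T}\big(\hat f(1-2r)\big)\le13\beta.\tag{6}$$
Break ties lexicographically, and set $r_T=0$ if (6) is infeasible. Let $\bar r$ be the query average.
3. *Rounding.* Draw one uniform variable $U_I\in[0,1]$ per cell $I$. Define a classifier by reversing $\hat f(x)$ at $x\in I$ exactly when $U_I<\bar r(x)$. Repeat independently to obtain $h_1,\dots,h_{4\tau}$.
4. *Selection.* Among the $h_j$ with $d_{Q_{S'}}(h_j)\le419\varepsilon$, return one that disagrees least with $\hat f$ on $S'$. If there is none, return $\hat f$.

The output $\hat h$ is a fixed function, and prediction uses no randomness. The algorithm does not need to know $\mathcal F$. We have not optimized the constants.

## 5 Generalization Neutrality Risk Bound

We first give a bound that holds for any trained classifier. We then treat NERM, the generalization risk, and lower bounds. Proofs are in the appendices.

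### 5.1 Uniform bound of generalization neutrality risk

**Theorem 2.** *Let $\mathcal F$ be any class of classifiers, $\mathcal G$ any class of $[-1,1]$-valued viewpoints, and $\rho$ any distribution. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$d_P(\hat h)\le\min\{423\varepsilon,\ 6\mathcal R_n(\mathcal F)+19\beta\},\qquad P(\hat h\ne\hat f)\le2\mathcal R_n(\mathcal F)+8\xi.$$
*In particular, for all $g\in\mathcal G$ simultaneously,*
$$C(\hat h,g)\le C_n(\hat f,g)+423\Big(\mathcal N_n(\mathcal G)+\sqrt{\tau/n}\Big).\tag{7}$$
*On the same event, the randomized classifier $\hat f(1-2\bar r)$ has mismatch at most $31\beta$, and $P[\bar r]\le\mathcal R_n(\mathcal F)+3\xi$.*

For a single binary viewpoint, $\mathcal R_n(g\mathcal F)=\mathcal R_n(\mathcal F)$ and $\bar{\mathcal R}_m\le m^{-1/2}$. Up to constants, the term $\mathcal R_n(g\mathcal F)$ in (4) is then replaced by $\min\{\mathcal R_n(g\mathcal F),n^{-1/3}\}$.

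The cubic mean has a simple origin. Overfitting at an input of mass $p$ can be undone by reversing the decision with probability $r\approx(np)^{-1/2}$, on average. Thus $\sum p^{3/2}r\lesssim n^{-1/2}$, and the rounding errors have $\ell_{3/2}$ norm of order $n^{-1/3}$. The exponent dual to $3/2$ is $3$.

### 5.2 Generalization neutrality risk bound for NERM

**Corollary 1.** *Let $\hat f$ minimize $R_n(f)+\Omega(f)+\eta C_n(f,\mathcal G)$ over a class $\mathcal F$ of classifiers, and fix $f^*\in\mathcal F$. With probability at least $1-\delta$,*
$$C(\hat h,\mathcal G)\le C(f^*,\mathcal G)+\frac{1+\Omega(f^*)}\eta+426\varepsilon.$$

For the relaxed risk, no rounding is needed.

**Theorem 3.** *Under (A), with probability at least $1-\delta$, query-averaged NERM satisfies*
$$C_\psi(\bar f,g)\le\psi(0)+\frac{\phi(0)}\eta+c\sqrt{\frac{2\ln(4/\delta)}n}.$$

Compared with (5), the Rademacher term and the Lipschitz assumption are gone, while the confidence term is roughly doubled.

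### 5.3 Generalization risk bound

Both methods retain an accuracy guarantee of the usual order.

**Corollary 2.** *Let $\alpha\ge0$, and let $\hat f$ minimize $R_n$ over the classifiers $f\in\mathcal F$ with $C_n(f,\mathcal G)\le\alpha+3\beta$ (choose $\hat f$ arbitrarily if there are none). Fix $f^*\in\mathcal F$ with $C(f^*,\mathcal G)\le\alpha$. With probability at least $1-\delta$,*
$$C(\hat h,\mathcal G)\le\alpha+426\varepsilon,\qquad R(\hat h)\le R(f^*)+3\mathcal R_n(\mathcal F)+10\xi.$$

This includes $\alpha=0$, where no feasibility margin exists.

**Proposition 1.** *Suppose that $\phi$ is convex, $L_\phi$-Lipschitz and $[0,c]$-valued on an interval containing all values $\pm f(x)$. Fix $f^*\in\mathcal F$. With probability at least $1-\delta$,*
$$R(\bar f)+\eta C_\psi(\bar f,g)\le R(f^*)+\Omega(f^*)+\eta C_\psi(f^*,g)+4L_\phi\mathcal R_n(\mathcal F)+5(1+\eta)c\sqrt{\frac{\ln(7/\delta)}n}.$$

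Here the complexity of $\mathcal F$ is not multiplied by $\eta$, as it is in the corresponding consequence of (4).

### 5.4 Lower bound of generalization neutrality risk

Let $X=X_0\times\mathbb N$, with the viewpoints depending only on the first coordinate. Some such richness is needed, since on a fixed finite $X$ uniform convergence gives the rate $n^{-1/2}$.

Points $x_1,\dots,x_b\in X_0$ are *shattered with margins* $t_1,\dots,t_b>0$ if there are levels $s_i$ such that, for each $e\in\{-1,1\}^b$, some $g\in\mathcal G\cup-\mathcal G$ satisfies $e_i(g(x_i)-s_i)\ge t_i$ for all $i$. Call $\rho$ *admissible* for $\mathcal F$ if some $f\in\mathcal F$ has $C(f,\mathcal G)=0$.

**Theorem 4.** *In each case below there is a finite class $\mathcal F$ such that, for every algorithm using $n$ samples and internal randomness, the stated event occurs with the stated probability under some admissible distribution.*

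*(a) Suppose that $b\le n$ points are shattered with margins $t_i$ and that the output $h$ is a deterministic classifier. With probability at least $1/7$,*
$$C(h,\mathcal G)\ge\frac1{64}\Big(\frac1n\sum_{i=1}^bt_i^3\Big)^{1/3}.$$
*For every $\mathcal G$, the points and margins can be chosen to make the right side at least $c_0\Lambda_n(\mathcal G)$, where $c_0>0$ is universal and*
$$\Lambda_n(\mathcal G)=\max_{m\le n}\Big(\frac mn\Big)^{1/3}\bar{\mathcal R}_m(\mathcal G)\ \ge\ \frac{\mathcal N_n(\mathcal G)}{(1+\ln n)^{1/3}}.$$

*(b) Suppose that $\mathcal G$ contains a binary viewpoint, $h$ is a deterministic classifier and $\delta<1/4$. With probability at least $\delta$, $C(h,\mathcal G)\ge\frac15\min\{1,\sqrt{\ln(1/(4\delta))/n}\}$.*

*(c) Suppose that $\mathcal G$ contains a binary viewpoint, $1\le k\le n$, and $h$ must lie in the convex hull of $\mathcal F$. Here $|\mathcal F|=2^k$, and with probability at least $1/7$, $C(h,\mathcal G)\ge\frac1{20}\sqrt{k/n}$.*

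No accuracy is demanded in these statements. Part (c) shows that no method returning a member of $\mathcal F$, or a mixture over $\mathcal F$, can satisfy Corollary 2.

## 6 Specific Viewpoint Classes

Normalize $\sup_{g,x}|g(x)|=1$, so that $\mathcal N_n\ge n^{-1/3}$, and fix $\delta=1/10$. Splitting a sample into five parts changes $\mathcal N_n$ by at most a constant factor. In the setting of Section 5.4, Corollary 2 and Theorem 4 therefore place the best neutrality rate that holds for all target classes between $\Lambda_n$ and $\mathcal N_n$, up to constants. In the following cases the rate is determined up to constants.

**VC classes.** For binary viewpoints of VC dimension $1\le v\le n$, we have $\bar{\mathcal R}_v=1$ and the standard estimate $\bar{\mathcal R}_m\lesssim\min\{1,\sqrt{v/m}\}$. The rate is $\Theta((v/n)^{1/3})$, however the groups overlap.

**Kernel classes.** For the unit ball of a separable reproducing kernel Hilbert space with $\sup_xk(x,x)=1$, we have $\bar{\mathcal R}_m\le m^{-1/2}$. The rate is $\Theta(n^{-1/3})$, and Step 2 is a second-order cone program.

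**Nonparametric classes.** If $\bar{\mathcal R}_m\asymp m^{-1/p}$ with $p\ne3$, the rate is $\Theta(n^{-1/\max\{3,p\}})$. For $p>3$ this is the order of $\bar{\mathcal R}_n(\mathcal G)$ itself. Bounded Lipschitz viewpoints on $[0,1]^D$ with $D\ge4$ are an example, with $p=D$.

**Boxes.** Let $X_0=\mathbb N$ and $\mathcal G=\{g:|g(i)|\le t_i\text{ for all }i\}$, where $1=t_1\ge t_2\ge\dots>0$. Cauchy–Schwarz gives $\bar{\mathcal R}_m^2\le\frac1m\sum_{i\le m}t_i^2$. Hardy's inequality with exponent $3/2$ then gives $\mathcal N_n\le\sqrt3\,(\frac1n\sum_{i\le n}t_i^3)^{1/3}$, matching Theorem 4(a). For $t_i=i^{-1/3}$ the rate is $\Theta((\ln n/n)^{1/3})$, whereas $\Lambda_n=O(n^{-1/3})$. Hence $\mathcal N_n$ cannot be replaced by $\Lambda_n$ in the upper bound.

## 7 Conclusion

Neutrality on unseen samples can be guaranteed independently of the complexity of the target class, while the risk bound keeps its order. For the relaxed risk, the Rademacher term can be deleted. For deterministic decisions, it is replaced by the cubic mean (1) of the viewpoint complexities.

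Two questions remain. For irregular viewpoint classes, our bounds can differ by a factor $(\ln n)^{1/3}$. Also, each prediction solves $n$ optimization problems, and a cheaper representation would be desirable.

## Appendix A. Lemmas on Query Averaging

Throughout the appendices, $\bar{\mathcal R}_m=\bar{\mathcal R}_m(\mathcal G)$, $\mathcal N_n=\mathcal N_n(\mathcal G)$ and $Q_t=Q_{T_t}$. The symbol $\sum_t$ ranges over $n<t\le2n$. In this appendix, $\tau>0$ is arbitrary.

The first lemma is an application of sequential symmetrization [16].

**Lemma 1.** *Let $v_1,\dots,v_N$ be i.i.d. from $Q$, and let $c_k:X\to[-1,1]$ be determined by $v_1,\dots,v_{k-1}$. Put*
$$Z=\sup_{g\in\mathcal G}\Big|\sum_{k=1}^N\big(g(v_k)c_k(v_k)-Q[gc_k]\big)\Big|.$$
*Then $\mathrm Ee^{\lambda Z}\le\exp(2\lambda N\bar{\mathcal R}_N+2\lambda^2N)$ for $\lambda\ge0$. Consequently, $Z\le2N\bar{\mathcal R}_N+\sqrt{8N\tau}$ with probability at least $1-e^{-\tau}$.*

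*Proof.* Draw independent $v_k^+,v_k^-\sim Q$ and signs $\sigma_k$, and realize $v_k$ as $v_k^{\sigma_k}$. The unused points form an independent i.i.d. sample. Jensen's inequality and convexity give
$$\begin{aligned}\mathrm Ee^{\lambda Z}&\le\mathrm E\exp\Big(\lambda\sup_g\Big|\sum_k\sigma_k\big((gc_k)(v_k^+)-(gc_k)(v_k^-)\big)\Big|\Big)\\&\le\frac12\sum_\pm\mathrm E\exp\Big(2\lambda\sup_g\Big|\sum_k\sigma_kc_k(v_k^\pm)g(v_k^\pm)\Big|\Big).\end{aligned}$$

Condition on all the pairs. For either choice of superscript, the variables $\sigma_kc_k(v_k^\pm)$ are martingale differences in $[-1,1]$, and the exponential is a convex function of them. Among centered variables in $[-1,1]$, a uniform sign maximizes the mean of every convex function. We may therefore replace these variables by independent signs, one at a time from $k=N$ down to $1$.

Finally, $\sup_g|\sum_k\sigma_kg(v_k^\pm)|$ has mean at most $N\bar{\mathcal R}_N$ and bounded differences $2$. McDiarmid's moment bound gives the first claim, and Chernoff's method gives the second. ∎

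For the next lemma, attach unobserved labels to the $u_t$, so that $z_t=(u_t,y_t')$ are i.i.d. from $\rho$. We also write $Q_t$ for the empirical measure of $z_1,\dots,z_t$.

**Lemma 2.** *Fix a rule $A$. Each of the following holds with probability at least $1-2e^{-\tau}$.*

*(i) If $\kappa(z,\cdot)$ is convex and $\kappa(z,A_T(x))\in[0,c]$ for all $z=(x,y)$ and $T\ni x$, then*
$$\int\kappa(z,\bar A(x))\,d\rho\le\frac1n\sum_tQ_t[\kappa(z,A_{T_t}(x))]+c\sqrt{2\tau/n}.$$

*(ii) If $|A_T|\le1$ for all $T$, then*
$$\sup_{g\in\mathcal G}\Big|P[g\bar A]-\frac1n\sum_tQ_t[gA_{T_t}]\Big|\le18\big(\bar{\mathcal R}_n+\sqrt{\tau/n}\big).$$

*Proof.* Put $q_t(x)=A_{T_{t-1}+x}(x)$. This function is determined by $u_1,\dots,u_{t-1}$, and $q_t(u_t)=A_{T_t}(u_t)$.

(i) Let $\kappa_t=\kappa(z_t,A_{T_t}(u_t))$. Given $z_1,\dots,z_{t-1}$, its mean is $\int\kappa(z,q_t(x))\,d\rho$. Given the multiset $\{z_1,\dots,z_t\}$ and the points $z_{t+1},\dots,z_{2n}$, its mean is $Q_t[\kappa(z,A_{T_t}(x))]$, by exchangeability. The latter information grows as $t$ decreases and determines $\kappa_{t+1},\dots,\kappa_{2n}$.

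Apply the Azuma–Hoeffding inequality once in each direction of time. Each application costs $c\sqrt{\tau/(2n)}$. Convexity of $\kappa$ completes the proof.

(ii) By Lemma 1, with probability at least $1-e^{-\tau}$,
$$\sup_g\Big|P[g\bar A]-\frac1n\sum_tg(u_t)A_{T_t}(u_t)\Big|\le2\bar{\mathcal R}_n+\sqrt{8\tau/n}.\tag{8}$$
It remains to bound
$$M(g)=\sum_t\big(g(u_t)A_{T_t}(u_t)-Q_t[gA_{T_t}]\big).$$
We embed this reverse martingale in an i.i.d. sequence, in the spirit of the coupling in [10].

Condition on $T_{2n}=\{v_1,\dots,v_{2n}\}$. Draw indices $i_1,i_2,\dots$ independently and uniformly from $\{1,\dots,2n\}$. Let the distinct indices, in order of first appearance, specify $u_{2n},u_{2n-1},\dots,u_1$. This produces a uniformly random ordering, as required.

Let $J_k$ be the set of indices not seen before draw $k$, and let $t_k=|J_k|$. The points indexed by $J_k$ form $T_{t_k}$. By symmetry under relabeling, the sequence $(t_k)$ is independent of the ordering. Define
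$$\nu_t=\Pr(t_k=t\text{ and }i_k\in J_k\text{ for some }k\le4n)=\frac t{2n}\sum_{k\le4n}\Pr(t_k=t).$$
Seeing $n$ distinct indices takes at most $2n$ draws on average. Markov's inequality thus gives $\nu_t\ge1/2$ for $t>n$.

Set $c_k(i)=A_{T_{t_k}}(v_i)/(2\nu_{t_k})$ if $t_k>n$ and $i\in J_k$, and $c_k(i)=0$ otherwise. Then $|c_k|\le1$, and $c_k$ is determined by the earlier draws. The two expressions for $\nu_t$ give
$$\mathrm E\Big[\sum_{k\le4n}\Big(g(v_{i_k})c_k(i_k)-\frac1{2n}\sum_ig(v_i)c_k(i)\Big)\ \Big|\ \text{ordering}\Big]=\frac12M(g).$$
By Jensen's inequality, $\frac12\sup_g|M(g)|$ obeys the moment bound of Lemma 1, applied on the index set with $N=4n$. Hence, with probability at least $1-e^{-\tau}$,
$$\frac1n\sup_g|M(g)|\le16\bar{\mathcal R}_n+\sqrt{128\tau/n}.$$
Adding (8) proves the claim. ∎

## Appendix B. Proof of Theorem 2

The claims are trivial if $\xi>1$, so assume $\xi\le1$. Write $\mathcal R=\mathcal R_n(\mathcal F)$, and note that $\tau\ge3$.

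### B.1 Existence of a small correction

**Lemma 3.** *Fix $S$. With probability at least $1-2e^{-\tau}$ over $D_n$, for every $f\in\mathcal F$ there is a measurable $r^*:X\to[0,1]$ that vanishes on $H$ and satisfies*
$$\sup_g\big|P[gf(1-2r^*)]-P_n[gf]\big|\le9\beta,\qquad P[\omega r^*]\le3\xi,\qquad P[r^*]\le\mathcal R.$$
*On the same event, $\sup_{f,g}|(P-P_n)[gf]|\le2\mathcal R+3\beta$.*

*Proof.* Let $\mathcal U$ be the convex hull of $\mathcal G\cup-\mathcal G$. Define
$$\Delta=\sum_x\omega(x)\,\big|P(\{x\})-P_n(\{x\})\big|,$$
$$\Gamma=\sup_{u\in\mathcal U,\ f\in\mathcal F,\ s\in[0,1]}\big\{(P_n-P)[\,|u-sf|\,]-2s\mathcal R\big\}.$$

*Concentration.* Since $\sum_x\omega(x)^2\le\tau$, Cauchy–Schwarz gives
$$\mathrm E\Delta\le\sum_x\omega(x)\sqrt{P(\{x\})/n}\le\xi.$$

For $\Gamma$ we use contraction with an offset [13]: for a 1-Lipschitz $\varphi$ and bounded functions $a_i,b$ of a parameter $\theta$,
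$$\mathrm E\sup_\theta\Big\{\sum_i\sigma_i\varphi(a_i(\theta))+b(\theta)\Big\}\le\mathrm E\sup_\theta\Big\{\sum_i\sigma_ia_i(\theta)+b(\theta)\Big\}.$$
Symmetrization followed by this inequality gives
$$\mathrm E\Gamma\le2\,\mathrm E\sup_{u,f,s}\Big\{\frac1n\sum_i\sigma_i\big(u(x_i)-sf(x_i)\big)-s\mathcal R\Big\}\le2\bar{\mathcal R}_n+2\,\mathrm E(Y-\mathcal R)_+,$$
where $Y=\sup_f\frac1n\sum_i(-\sigma_i)f(x_i)$. We have $\mathrm EY=\mathcal R$, and $\operatorname{Var}Y\le1/n$ by bounded differences. Thus $2\,\mathrm E(Y-\mathcal R)_+=\mathrm E|Y-\mathcal R|\le n^{-1/2}$.

Both $\Delta$ and $\Gamma$ have bounded differences $2/n$. With probability at least $1-2e^{-\tau}$, therefore,
$$\Delta\le3\xi,\qquad\Gamma\le2\bar{\mathcal R}_n+3\xi\le3\beta.$$
For $s\ge1$ we have $|u-sf|=s-uf$. Taking $s=1$ proves the last claim of the lemma. The same identity extends the bound defining $\Gamma$ to all $s\ge0$:
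$$(P_n-P)[\,|u-sf|\,]\le\Gamma+2s\mathcal R.\tag{9}$$

*Duality.* Fix $f$. The set $\mathcal K$ of $r\in L_2(P)$ with $0\le r\le1$ and $r=0$ on $H$ is convex and weakly compact. It suffices to find $r\in\mathcal K$ with
$$P[gf(1-2r)]-P_n[gf]\le\Gamma+2\Delta\quad(g\in\mathcal G\cup-\mathcal G),\qquad P[\omega r]\le\Delta,\qquad P[r]\le\mathcal R.$$

Suppose there is none. By compactness, finitely many of these affine constraints are already inconsistent. By separation in finite dimension, some nonnegative combination of them fails at every $r\in\mathcal K$. That is, there are $\lambda_0,\lambda_1,\lambda_2\ge0$ and $u\in\mathcal U$ such that, with $z=\lambda_0u$ and $a=\lambda_1\omega+\lambda_2$,
$$P[zf-2r(zf-a)]-P_n[zf]>\lambda_0\Gamma+2\lambda_2\mathcal R+2(\lambda_0+\lambda_1)\Delta\quad\text{for all }r\in\mathcal K.\tag{10}$$

Choose $r=\mathbf 1\{zf>a\}\mathbf 1_{H^c}$, and put
$$m=zf-2(zf-a)_+\mathbf 1_{H^c},\qquad m_0=zf-2(zf-\lambda_2)_+=\lambda_2-|z-\lambda_2f|.$$
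Since $m\le zf$ everywhere, the left side of (10) is at most $(P-P_n)[m]$.

By (9) with $s=\lambda_2/\lambda_0$,
$$(P-P_n)[m_0]\le\lambda_0\Gamma+2\lambda_2\mathcal R.$$
This also holds when $\lambda_0=0$, because then $m_0=0$.

Off $H$ we have $|m-m_0|\le2\lambda_1\omega$. On $H$ we have $|m-m_0|\le2\lambda_0=2\lambda_0\omega$. Hence
$$(P-P_n)[m-m_0]\le2(\lambda_0+\lambda_1)\Delta.$$
The last two displays contradict (10). ∎

### B.2 Masses of the cells

Call a cell $I$ *sparse* if $P(I)>4Q_S(I)$. Call it *exceptional* if it is sparse and $P(I)>4/\tau$.

**Lemma 4.** *With probability at least $1-e^{-\tau}$, the exceptional cells have total mass at most $48\xi^2$, and the other sparse cells satisfy $\sum_IP(I)^{3/2}\le40/\sqrt n$.*

*Proof.* Generate $S$ by applying the quantile function of $P$ to $n$ uniform points of $(0,1)$. The preimage of a cell $I$ is an interval of length $P(I)$.

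For each integer $M\ge1$, divide $(0,1)$ into $M$ equal pieces. By Chernoff's bound, a fixed union $B$ of pieces contains at most $n|B|/2$ of the points with probability at most $e^{-n|B|/8}$. We have $\sum_M2^Me^{-2M-\tau}\le e^{-\tau}$. So, with probability at least $1-e^{-\tau}$, for all $M$, every union with so few points has $|B|\le8(2M+\tau)/n$.

Let $\mu$ be the total mass of the sparse cells with $P(I)>4/M$, and let $B$ be the union of the pieces contained in their preimages. Each preimage loses length at most $2/M$, so $|B|\ge\mu/2$. Moreover, $B$ contains at most $n\mu/4\le n|B|/2$ points. It follows that
$$\mu\le48M/n\quad\text{for all }M\ge\tau.$$

Taking $M=\tau$ proves the first claim. For $0<s\le4/\tau$, take $M=\lceil4/s\rceil\le8/s$. The sparse cells with $P(I)>s$ then have mass at most $384/(ns)$. Summing over the sparse cells that are not exceptional,
$$\sum_IP(I)^{3/2}\le\int_0^\infty\min\Big\{1,\frac{384}{ns}\Big\}\frac{ds}{2\sqrt s}=2\sqrt{\frac{384}n}\le\frac{40}{\sqrt n}.\qquad∎$$

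### B.3 Learning the correction

Condition on $S$, $D_n$ and $\hat f$, on the events of Lemmas 3 and 4. Take $r^*$ for $f=\hat f$.

Apply Lemma 1 with $N=2n$ and the fixed multiplier $\hat f(1-2r^*)$. The suprema of the partial sums form a submartingale, so Doob's inequality gives the same tail bound for their maximum. Apply also Hoeffding's maximal inequality to $r^*$ and $\omega r^*$. With probability at least $1-3e^{-\tau}$, for all $n<t\le2n$,
$$\sup_g\big|(Q_t-P)[g\hat f(1-2r^*)]\big|\le4\beta,\qquad Q_t[\omega r^*]\le4\xi,\qquad Q_t[r^*]\le\mathcal R+\xi.$$
Thus $r^*$ is feasible in (6) for every $T_t$. Consequently $r_{T_t}$ satisfies (6), and $Q_t[r_{T_t}]\le\mathcal R+\xi$.

Now apply Lemma 2(i) to $r_T$ and to $\omega r_T$, and Lemma 2(ii) to $\hat f(1-2r_T)$. Outside a further event of probability $6e^{-\tau}$,
$$P[\bar r]\le\mathcal R+3\xi,\qquad P[\omega\bar r]\le6\xi,\qquad d_P\big(\hat f(1-2\bar r)\big)\le31\beta.\tag{11}$$
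This proves the claim about the randomized classifier. Note that $\bar r=0$ on $H$.

### B.4 Rounding

Let $\mathcal I$ be the set of non-exceptional cells of positive mass. It has at most $3n$ members.

A non-sparse cell in $\mathcal I$ is a point $x$ with $P(\{x\})\le4w(x)$. If $\bar r(x)>0$, then $x\notin H$, so $P(\{x\})^{1/2}\le2\omega(x)/\sqrt\tau$. By (11) and Lemma 4,
$$V:=\sum_{I\in\mathcal I}P(I)^{1/2}\int_I\bar r\,dP\le\frac{12\xi}{\sqrt\tau}+\frac{40}{\sqrt n}=\frac{52}{\sqrt n}.\tag{12}$$

Next consider any points $v_1,\dots,v_N$ with $N\le3n$, and weights $p_1\ge\dots\ge p_N\ge p_{N+1}=0$. Summation by parts, the bound $m\bar{\mathcal R}_m\le\sum_{i\le m}\bar{\mathcal R}_i$, and Hölder's inequality give
$$\begin{aligned}\mathrm E\sup_g\Big|\sum_i\sigma_ip_ig(v_i)\Big|&\le\sum_m(p_m-p_{m+1})\,m\bar{\mathcal R}_m\\&\le\sum_ip_i\bar{\mathcal R}_i\le(3n)^{1/3}\mathcal N_n\Big(\sum_ip_i^{3/2}\Big)^{2/3}.\end{aligned}\tag{13}$$

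Let $h$ be one classifier from Step 3, and put
$$W=\sup_g\big|P\big[g\big(h-\hat f(1-2\bar r)\big)\big]\big|.$$
The exceptional cells contribute at most $96\xi^2\le96\xi$ to $W$.

For $I\in\mathcal I$, draw independent $X_I\sim P(\cdot\mid I)$ and set $B_I=\mathbf 1\{U_I<\bar r(X_I)\}$. The contribution of $\mathcal I$ to the integral in $W$ is the mean, over the $X_I$, of
$$-2\sum_IP(I)\,g(X_I)\hat f(X_I)\big(B_I-\bar r(X_I)\big).$$
Given the $X_I$, the summands are independent and centered. Jensen's inequality, symmetrization, (13) and concavity give
$$\begin{aligned}\mathrm EW&\le96\xi+4\,\mathrm E\sup_g\Big|\sum_I\sigma_IP(I)B_Ig(X_I)\Big|\\&\le96\xi+4(3n)^{1/3}\mathcal N_n\,\mathrm E\Big(\sum_IP(I)^{3/2}B_I\Big)^{2/3}\\&\le96\xi+4(3n)^{1/3}\mathcal N_nV^{2/3}.\end{aligned}$$
By (12), this is at most $96\xi+81\mathcal N_n\le96\varepsilon$.

We also have $\mathrm E\,P(h\ne\hat f)=P[\bar r]$. By Markov's inequality, with probability at least $1/4$, both $W\le384\varepsilon$ and $P(h\ne\hat f)\le2P[\bar r]$ hold. In that case (11) gives
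$$d_P(h)\le415\varepsilon,\qquad P(h\ne\hat f)\le2\mathcal R+6\xi.\tag{14}$$
The probability that none of the $4\tau$ candidates satisfies (14) is at most $e^{-\tau}$.

### B.5 Selection

Condition on the candidates. Apply Lemma 1 and Hoeffding's inequality to each of them, with $2\tau$ in place of $\tau$. Since $4\tau\le e^\tau$, with probability at least $1-3e^{-\tau}$, every $j$ satisfies
$$|d_{Q_{S'}}(h_j)-d_P(h_j)|\le4\varepsilon,\qquad|Q_{S'}(h_j\ne\hat f)-P(h_j\ne\hat f)|\le\xi.$$
A candidate satisfying (14) therefore passes the test in Step 4. The selected candidate has $d_P(\hat h)\le423\varepsilon$ and $P(\hat h\ne\hat f)\le2\mathcal R+8\xi$.

The last claim of Lemma 3 also gives
$$d_P(\hat h)\le2P(\hat h\ne\hat f)+2\mathcal R+3\beta\le6\mathcal R+19\beta.$$
The total failure probability is at most $(2+1+3+6+1+3)e^{-\tau}=16e^{-\tau}\le\delta$. ∎

## Appendix C. Proof of Corollaries 1 and 2

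By Lemma 1, $C_n(f^*,\mathcal G)\le C(f^*,\mathcal G)+3\beta$ with probability at least $1-e^{-\tau}$.

In Corollary 1, comparing objective values gives
$$C_n(\hat f,\mathcal G)\le C_n(f^*,\mathcal G)+(1+\Omega(f^*))/\eta.$$
In Corollary 2, $f^*$ is feasible, so $C_n(\hat f,\mathcal G)\le\alpha+3\beta$ and $R_n(\hat f)\le R_n(f^*)$. In both cases, (7) gives the neutrality bound.

In Corollary 2, inequality (2) and Hoeffding's inequality for $f^*$ give $R(\hat f)\le R(f^*)+\mathcal R_n(\mathcal F)+\sqrt2\,\xi$. The risk bound follows from $R(\hat h)\le R(\hat f)+P(\hat h\ne\hat f)$. The total failure probability is at most $19e^{-\tau}\le\delta$. ∎

## Appendix D. Proof of Theorem 3 and Proposition 1

Write $C_{T,\psi}$ for the relaxed neutrality risk on $T$.

*Proof of Theorem 3.* As in [8, Corollary 1], comparing $f_T$ with the zero function gives
$$C_{T,\psi}(f_T,g)\le\psi(0)+\phi(0)/\eta\quad\text{for every }T.$$
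Condition on $D_n$. Apply Lemma 2(i) with $\tau=\ln(4/\delta)$ to each of the two functions $\kappa(z,a)=\psi(\pm g(x)a)$. ∎

*Proof of Proposition 1.* Let $\tau=\ln(7/\delta)$. Let $R_t'$ be the empirical risk on $z_1,\dots,z_t$, and put $W_t=\sup_f(R_t'(f)-R_n(f))$.

Apply Lemma 2(i) to $\phi(ya)$ and $\psi(\pm g(x)a)$. With probability at least $1-6e^{-\tau}$,
$$R(\bar f)+\eta C_\psi(\bar f,g)\le\frac1n\sum_t\big(R_t'(f_{T_t})+\eta C_{T_t,\psi}(f_{T_t},g)\big)+(1+\eta)c\sqrt{2\tau/n}.$$
By the optimality of $f_{T_t}$ and $\Omega\ge0$, the average on the right is at most $\Omega(f^*)+Y$, where
$$Y=R_n(f^*)+\frac1n\sum_t\big(\eta C_{T_t,\psi}(f^*,g)+W_t\big).$$

Symmetrization and contraction give $\mathrm EW_t\le4L_\phi\mathcal R_n(\mathcal F)$. Each of the two averages defining $C_{T_t,\psi}(f^*,g)$ has standard deviation at most $c/(2\sqrt n)$. Hence
$$\mathrm EY\le R(f^*)+\eta C_\psi(f^*,g)+\eta c/\sqrt n+4L_\phi\mathcal R_n(\mathcal F).$$

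The variable $Y$ depends on $3n$ independent samples and has bounded differences $2(1+\eta)c/n$. Thus $Y\le\mathrm EY+(1+\eta)c\sqrt{6\tau/n}$ with probability at least $1-e^{-\tau}$. The claim follows from $1+\sqrt2+\sqrt6<5$. ∎

## Appendix E. Proof of Theorem 4

### E.1 Construction

Fix distinct $x_1,\dots,x_b\in X_0$, masses $\pi_i$ summing to one, integers $k_i\ge1$, and numbers $\gamma_i\in(0,1/4]$.

Block $i$ consists of $2k_i+1$ inputs with first coordinate $x_i$. They form $k_i$ pairs and one special point. For signs $\theta=(\theta_{ij})$, give the two points of pair $j$ the weights $1+\gamma_i\theta_{ij}$ and $1-\gamma_i\theta_{ij}$. Give the special point the weight $2k_i\gamma_i$. Multiplying these weights by $\pi_i/(2k_i(1+\gamma_i))$ defines a distribution $P_\theta$. All labels equal $1$.

Let $f_\theta$ take the values $\theta_{ij}$ and $-\theta_{ij}$ on the two points of pair $j$, and $-1$ at all other inputs. Its integral over each block under $P_\theta$ is zero. Since the viewpoints are constant on blocks, $P_\theta$ is admissible for the class $\mathcal F$ of all $f_\theta$.

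Consider one block and drop the index $i$. Let the output $h$ take the values $h_j^+,h_j^-$ on pair $j$ and $h^0$ on the special point. In all three cases of the theorem, $h^0\in\{-1,1\}$. Define
$$\hat\theta_j=-\tfrac12h^0(h_j^+-h_j^-),\qquad\ell=\frac1k\sum_j(1-\theta_j\hat\theta_j),\qquad N=\frac12\sum_j(h_j^++h_j^-).$$
Then $\hat\theta_j\in[-1,1]$ and $\ell\in[0,2]$. The integral of $h$ over the block is
$$e=\frac\pi{1+\gamma}\Big(\frac Nk+\gamma h^0\ell\Big).$$

If $h$ is a deterministic classifier and $\gamma\le1/(4k)$, then $N$ is an integer and $\gamma\ell\le1/(2k)$. If $h$ lies in the convex hull of $\mathcal F$, then $N=0$. In either case,
$$|e_i|\ge\tfrac45\pi_i\gamma_i\ell_i.\tag{15}$$

We now use Assouad's method. Changing one sign in block $i$ gives a Kullback–Leibler divergence, per sample, of
$$\frac{\pi_i\gamma_i}{k_i(1+\gamma_i)}\ln\frac{1+\gamma_i}{1-\gamma_i}\le\frac{3\pi_i\gamma_i^2}{k_i}.\tag{16}$$
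Suppose that $n\pi_i\gamma_i^2/k_i\le1/16$ for all $i$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. For uniformly random $\theta$, this gives $\mathrm E[\theta_{ij}\hat\theta_{ij}]\le1/2$, and so $\mathrm E\ell_i\ge1/2$.

Any fixed convex combination $\bar\ell$ of the $\ell_i$ lies in $[0,2]$ and has mean at least $1/2$. Hence, for some $\theta$,
$$\Pr(\bar\ell\ge1/4)\ge1/7.\tag{17}$$

### E.2 Part (a)

Use the shattered points, and set
$$\pi_i=\frac12\Big(\frac{t_i^3}{\|t\|_3^3}+\frac1b\Big),\qquad k_i=\big\lceil(n\pi_i)^{1/3}\big\rceil,\qquad\gamma_i=\frac1{4k_i}.$$
The conditions for (15) and (17) hold. Since $n\pi_i\ge1/2$, we have $k_i\le2(n\pi_i)^{1/3}$.

Comparing the two viewpoints that realize the sign pattern of $(e_i)$ and its negative shows that $C(h,\mathcal G)\ge\sum_it_i|e_i|$. Apply (17) with weights proportional to $t_i\pi_i\gamma_i$. With probability at least $1/7$,
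$$C(h,\mathcal G)\ge\frac15\sum_it_i\pi_i\gamma_i\ge\frac1{40n^{1/3}}\sum_it_i\pi_i^{2/3}\ge\frac{\|t\|_3}{64n^{1/3}}.$$

To compare this with $\Lambda_n$, let $v(t)$ be the largest number of points shattered with common margin $t$. Put $A=\sup_{t>0}t^3\min\{v(t),n\}$. The bound just proved can be made at least $(A/n)^{1/3}/128$.

Rudelson & Vershynin [17, Theorem 1.2] proved that the uniform entropy integral of a class is equivalent, up to universal constants, to the integral of the square root of its shattering dimension. Combined with Dudley's inequality, their theorem gives a universal $K$ such that
$$\bar{\mathcal R}_m\le\frac K{\sqrt m}\int_0^\infty\sqrt{\min\{v(t),m\}}\,dt.$$
For $m\le n$, the integral is at most
$$\int_0^\infty\sqrt{\min\{A/t^3,m\}}\,dt=3\sqrt m\,(A/m)^{1/3}.$$
Therefore $\Lambda_n\le3K(A/n)^{1/3}$, and we may take $c_0=1/(384K)$.

Finally, $\bar{\mathcal R}_m^3\le n\Lambda_n^3/m$. Summing over $m\le n$ gives $\mathcal N_n^3\le(1+\ln n)\Lambda_n^3$.

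### E.3 Parts (b) and (c)

Use one block. A binary viewpoint then gives $C(h,\mathcal G)\ge|e_1|$.

For (b), take $k_1=1$ and $\gamma_1=\frac14\min\{1,\sqrt{\ln(1/(4\delta))/n}\}$. By (16), the two sample laws have divergence at most $\ln(1/(4\delta))$. The Bretagnolle–Huber inequality gives $\Pr(\hat\theta\ne\theta)\ge\delta$ for one of the two values of $\theta$. On this event $\ell_1\ge1$, and (15) proves the claim.

For (c), take $k_1=k$ and $\gamma_1=\frac14\sqrt{k/n}$. Then $|\mathcal F|=2^k$. By (15) and (17), $C(h,\mathcal G)\ge\gamma_1/5$ with probability at least $1/7$. ∎
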